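# A Spectral Threshold for the Differential Privacy of Standard Gossip in Dense Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when standard asynchronous push gossip protects its source in dense networks, meaning connected $n$-node graphs whose minimum degree is at least a constant times $n$. From the $t$-th message on, an attacker sees the sender of each message with probability $\alpha$. The answer changes when the second eigenvalue $\lambda_2$ of the random walk crosses $1/2$. If $\lambda_2\le 1/2$ and $t=o(n)$, the smallest tolerance is $\delta=1-(t/n)^\alpha+o(1)$ for every fixed privacy loss $\epsilon$, whatever the topology. Without delay, the critical $\alpha$ is therefore of order $1/\ln n$. If $\lambda_2$ is fixed in $(1/2,1)$, the critical $\alpha$ falls to $n^{1-2\lambda_2}$, up to a polylogarithmic factor, even when $t$ is a small constant times $n$. Neither result changes when links and sensors fail with a common probability. The main tool is a total variation theorem: on dense networks, the set of recipients forgets the source exactly when $\lambda_2\le 1/2+o(1)$.

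**Index Terms**—gossip protocol, differential privacy, delayed monitoring, spectral gap, Pólya urn

## I. INTRODUCTION

A node that starts a rumor often wants to stay anonymous, and the randomness of gossip is commonly believed to help. Differential privacy [2] makes this belief testable. Bellet, Guerraoui and Hendrikx [3] applied it to the complete graph and showed that standard gossip fails against a constant fraction of curious nodes. Huang and Dai [1] moved to general networks and to an attacker that detects each message with probability $\alpha$. They proved lower bounds on the tolerance $\delta$, suggested that noise and late monitoring improve privacy, and asked what a snapshot reveals.

Later guarantees on general networks concern other protocols. Jin, Huang and Dai [4] analyzed private gossip, in which a single node is active at a time. Guerraoui et al. [5] analyzed cobra walks and Dandelion on expanders. For snapshots, the source can be found with constant probability on regular trees of degree at least three [6], and Fanti et al. [7] designed a special protocol that makes all informed nodes equally suspect. To our knowledge, it has remained unknown how much eavesdropping standard gossip withstands outside the complete graph, and which property of the network decides this.

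We settle these questions for asynchronous gossip on dense networks. No regularity, symmetry or randomness of the graph is assumed. Our contributions are the following.

1) We show that the set of recipients forgets the source if $\lambda_2\le 1/2$, and remembers it for $\Omega(n)$ messages if $\lambda_2$ exceeds $1/2$ by a constant. This classifies all sequences of regular networks, of any degree, that forget the source after a bounded number of messages. For $\lambda_2\le1/2$ and a degree-proportional prior, a snapshot taken after $1\ll t\ll n$ messages leaves an asymptotically uniform posterior on the informed nodes.

2) For $\lambda_2\le 1/2$ and $t=o(n)$, we find the exact asymptotic tolerance $1-(t/n)^\alpha$. The general lower bounds of [1] never exceed $\alpha$.

3) For $\lambda_2$ bounded away from the endpoints of $(1/2,1)$, we locate the critical detection probability at $n^{1-2\lambda_2}$, up to a factor $\ln^6 n$. In both regimes the failure probability of [1] drops out of the answer.

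The number $1/2$ is the Kesten–Stigum threshold [8], which separates small from large Pólya urns [9], [10]. It governs the majority rule on random recursive trees [11], and our attack uses the same linear statistic. The closest forgetting result we know is that of Mossel and Peres [12], who showed that type counts of a fixed finite-state chain on a regular tree forget the root below the Kesten–Stigum bound. In our problem every node is its own type. The observer sees the name and neighborhood of each recipient, so limit theorems for counts or linear statistics do not suffice. The new step is a coupling of the recipient sets themselves. It uses Hellinger processes [13], coupling by change of measure [14], and the idea of hiding one item in a shuffled sample [15].

Section II formulates the problem and Section III describes the model. Section IV contains the results and their proofs. Section V concludes.

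## II. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and degrees $d_v$. Its random walk has transition probabilities $P(u,v)=1/d_u$ for adjacent $u,v$, and stationary law $\pi(v)=d_v/(2|E|)$. Let $\lambda_2$ be the second largest eigenvalue of $P$, taken with its sign.

We call $G$ *$\kappa$-dense* if every degree is at least $\kappa n$. With $M=\kappa^{-2}$, such a graph satisfies
$$\frac{\kappa}{n}\le\pi(v)\le\frac1{\kappa n},\qquad P(u,v)\le\frac1{\kappa n}\le M\pi(v).\tag{1}$$

Write $p^{(i)}$ and $\mathbb E^{(i)}$ for probability and expectation when the source is $i$.

**Definition 1:** The *tolerance* at privacy loss $\epsilon\ge0$ is
$$\delta(\epsilon)=\max_{i,j}\sup_{\mathcal S}\big(p^{(i)}(\mathcal S)-e^\epsilon p^{(j)}(\mathcal S)\big),$$
where $\mathcal S$ ranges over events determined by the attacker's observation.

Thus $\delta(\epsilon)$ is the least $\delta$ for which the protocol is $(\epsilon,\delta)$-differentially private. The quantity $\delta(0)$ is a total variation (TV) distance, and $\delta(0)-(e^\epsilon-1)\le\delta(\epsilon)\le\delta(0)$.

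## III. SYSTEM MODEL

### A. Gossip Protocol and Time Model

Every informed node calls a uniformly chosen neighbor at the ticks of its own rate-one Poisson clock. Hence each call has a uniformly chosen informed sender. A call fails independently with probability $f\in[0,1)$. Otherwise it is *delivered* and informs its target. Nodes cannot tell when everyone is informed, so we let the calls continue forever, whereas [1] stops them at completion.

Let $X_1$ be the source and $X_{m+1}$ the target of the $m$-th delivery. Define the informed set and the set of recipients by
$$I_m=\{X_1,\dots,X_m\},\qquad T_m=\{X_2,\dots,X_m\}.$$
*Step $m$* consists of the $m$-th delivery and the failed calls since the previous delivery. Throughout step $m$, senders are drawn from $I_m$.

### B. Observation Model

As in [1], a call is *reported* with probability $\alpha(1-f)$, where $\alpha\in(0,1]$. Reports are independent of everything else. The attacker knows $G$ and sees the ordered list of senders of the calls reported in steps $m\ge t$. The case $t=1$ means no delay.

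The *schedule* records which calls fail and which are reported. It is independent of $(X_m)$. The numbers $K_m$ of reports in the steps $m\ge t$ are i.i.d. A step contains a geometric number of calls with mean $1/(1-f)$, so
$$\mathbb EK_m=\alpha,\qquad \mathbb EK_m(K_m-1)=2f\alpha^2,\qquad \operatorname{Var}K_m\le3\alpha .\tag{2}$$

### C. Residual Leakage

A source can be betrayed by its own activity, or by the trace it leaves on the rest of the network. The next quantity measures the second effect.

**Definition 2:** The *residual leakage* $\Delta_t$ is the largest TV distance, over pairs of sources, between the laws of $(T_t,X_{t+1},X_{t+2},\dots)$.

The residual leakage is nonincreasing in $t$.

## IV. MAIN RESULTS

Unless stated otherwise, $G$ is $\kappa$-dense. Positive constants $c,C$ depend only on $\kappa$ and on the spectral margins fixed in each statement. In Lemmas 2, 3(a), 4 and 5, and in the proof of Theorem 1(a,b), both $C$ and $1/c$ grow at most as a fixed power of $1/\kappa$.

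Vectors on $V$ are rows and functions are columns. Thus $a\mathbf 1$ is the total mass of $a$. The entrywise product is $\circ$, and $m\wedge n=\min(m,n)$. Put
$$\|a\|_1=\sum_v|a(v)|,\qquad \|a\|_2^2=\sum_v\frac{a(v)^2}{\pi(v)},\qquad \|a\|_\infty=\max_v\frac{|a(v)|}{\pi(v)}.$$
Then $\|a\|_1\le\|a\|_2\le\|a\|_\infty$ and $\|aP\|_\infty\le M\|a\|_1$. The map $a\mapsto aP$ is self-adjoint for $\|\cdot\|_2$. So, if $\lambda\ge\max(\lambda_2,0)$,
$$\|a+\theta aP\|_2\le(1+\theta\lambda)\|a\|_2\qquad(a\mathbf 1=0,\ 0\le\theta\le1).\tag{3}$$

For a nonzero vector $x\ge0$, let $\mu[x]=xP/(x\mathbf 1)$. We will often use the identity
$$(x\mathbf 1)(\mu[x]-\mu[x'])=(x-x')P-((x-x')\mathbf 1)\,\mu[x'].\tag{4}$$
If $x_m$ is the indicator of $I_m$, then $X_{m+1}$ has conditional law $\mu_m=\mu[x_m]$.

We begin with four lemmas. The first is standard (cf. [13]). Write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and recall that $\mathrm{TV}\le H$.

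**Lemma 1:** Let $\mathbf P,\mathbf Q$ be laws of a sequence of discrete random variables. Let $h_m$ be $H^2$ between the two conditional laws of the next term given the first $m$ terms.

(a) $\mathrm{TV}(\mathbf P,\mathbf Q)^2\le\sum_m\langle h_m\rangle$, where $\langle h\rangle=\sum_\omega h(\omega)\sqrt{\mathbf P(\omega)\mathbf Q(\omega)}$ and $\omega$ ranges over histories of length $m$. For $h\ge0$, each of $(\mathbb E_{\mathbf P}h^2)^{1/2}$, $(\mathbb E_{\mathbf Q}h^2)^{1/2}$ and $(\mathbb E_{\mathbf P}h+\mathbb E_{\mathbf Q}h)/2$ bounds $\langle h\rangle$.

(b) $\mathrm{TV}(\mathbf P,\mathbf Q)\le2\sqrt a+\mathbf P(\sum_mh_m>a)$ for $0<a\le1$.

(c) If $\mathbb E(Y-b)^2\le\sigma^2$ under both laws, for a common constant $b$, then $\mathrm{TV}(\mathbf P,\mathbf Q)\ge(\mathbb E_{\mathbf P}Y-\mathbb E_{\mathbf Q}Y)^2/(4\sigma^2)$.

**Proof:** The affinity $\sum_\omega\sqrt{\mathbf P(\omega)\mathbf Q(\omega)}=1-H^2/2$ drops by $\langle h_m\rangle/2$ when one more term is revealed. With the Cauchy–Schwarz and AM–GM inequalities, this gives (a).

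For (b), let $\mathbf Q'$ follow $\mathbf Q$ until the running sum of the $h_m$ would exceed $a$, and follow $\mathbf P$ from then on. By induction on the length, the affinity of $\mathbf P$ and $\mathbf Q'$ is at least $1-a/2$. So $\mathrm{TV}(\mathbf P,\mathbf Q')\le\sqrt a$. Also $\mathrm{TV}(\mathbf Q,\mathbf Q')\le\mathbf Q'(\text{switch})\le\mathbf P(\text{switch})+\sqrt a$.

For (c), apply Cauchy–Schwarz to $\int|Y-b|\,|d\mathbf P-d\mathbf Q|$. ∎

**Lemma 2:** (a) For $m\le\kappa n/4$, we have $\mathbb E(m-|I_m|)\le m^2/(\kappa n)$ and $\Pr(|I_m|<m/2)\le e^{-m/8}$.

(b) Suppose $\lambda_2\le1-\eta$. Start from any nonempty informed set, and let $U$ be the number of uninformed nodes after $l\ge1$ deliveries. Then
$$\Pr\big(U>ne^{-cl/n}+n^{2/3}\big)\le\exp(-2n^{4/3}/l).$$
Moreover, a given node is missed by all $l$ deliveries with probability at most $Ce^{-cl/n}$.

**Proof:** By (1), each delivery before step $m$ hits an informed node with conditional probability at most $m/(\kappa n)\le1/4$. This and Hoeffding's inequality give (a).

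For (b), the variational formula for $\lambda_2$ gives $\sum_{u\in A}\pi(u)P(u,A^c)\ge\eta\,\pi(A)\pi(A^c)$. By (1), a delivery from the informed set $A$ therefore leaves $A$ with probability at least $\eta\kappa^3|A^c|/n$. Hence $U$ is stochastically dominated by the number of empty boxes, out of $n$, after $l$ independent trials, each of which fills a uniform box with probability $\eta\kappa^3$. That number has mean at most $ne^{-cl/n}$, and McDiarmid's inequality gives the tail bound.

By Markov's inequality, after $\lfloor l/2\rfloor$ deliveries at most $\kappa n/2$ nodes are uninformed, except with probability $Ce^{-cl/n}$. From then on, each delivery hits a given node with probability at least $\kappa/(2n)$. ∎

We compare $\mu_m$ with a deterministic trajectory that does not depend on the source:
$$y_1=\pi,\qquad \nu_m=\mu[y_m],\qquad y_{m+1}=y_m+(1-y_m)\circ\nu_m .$$
The entries of $y_m$ lie in $[0,1]$, increase with $m$, and are at most $m/(\kappa n)$. Hence $m-m^2/(\kappa n)\le y_m\mathbf 1\le m$.

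For $m\le\kappa n$, the bound $y_m\ge a\pi$ implies $\nu_m\ge a\pi/m$, and then $y_{m+1}\ge a\pi(1+1/m)(1-1/(\kappa n))$. Induction and monotonicity give
$$\nu_m\ge\Big(1-\frac m{\kappa n}\Big)\pi\quad\text{and}\quad\nu_m\ge c\pi\qquad\text{for all }m.\tag{5}$$

Let $e_m=\mu_m-\nu_m$. For a random vector $a$ and $p\ge2$, put $[a]_p=\max_v\|a(v)/\pi(v)\|_{L^p}$. By Minkowski's inequality, the $L^p$ norm of $\|a\|_2$ is at most $[a]_p$.

**Lemma 3:** Let $\lambda\in[1/2+\eta,1]$ and $\lambda_2\le\lambda$. There is a constant $c_0\in(0,\kappa/4]$ such that the following hold for every source $i$.

(a) If $m\le c_0n$ and $p\ge2$, then $[e_m]_p\le C\sqrt p\,m^{\lambda-1}$.

(b) If $\lambda\le1-\eta$, $n$ is large, $m\le n\ln^2n$ and $2\le p\le10\ln n$, then $[e_m]_p\le C\sqrt p\,(m\wedge n)^{\lambda-1}$.

(c) Suppose $\lambda=\lambda_2$, $P\phi=\lambda\phi$ and $\max|\phi|=1$. Let $\Pi_m=\prod_{l<m}(1+\lambda/l)$, which lies in $[m^\lambda,3m^\lambda]$. For $m\le c_0n$,
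$$\mathbb E^{(i)}[e_m\phi]=\frac{\lambda\Pi_m}{m}\Big(\phi(i)+O\big(\sqrt{m/n}\big)\Big).$$

**Proof:** Let $z_m=x_m-y_m$ and $\xi_{m+1}=x_{m+1}-x_m-(1-x_m)\circ\mu_m$. The $\xi_m$ are martingale differences with $\|\xi_m\|_1\le2$, and
$$z_{m+1}=(1-\nu_m)\circ z_m+(1-x_m)\circ e_m+\xi_{m+1}.$$
Define the deterministic weights $w_{l,m}=\prod_{r=l}^{m-1}(1-\nu_r)$, entrywise, and put $q_{l,m}=w_{l+1,m}\circ(1-x_l)\in[0,1]^V$. Solving the recursion gives
$$z_m=W_m+\sum_{l<m}q_{l,m}\circ e_l,\qquad W_m=w_{1,m}\circ z_1+\sum_{l=2}^mw_{l,m}\circ\xi_l.\tag{6}$$
By (4),
$$(y_m\mathbf 1)\,e_m=z_mP-(z_m\mathbf 1)\mu_m.\tag{7}$$
Azuma's inequality gives $\|W_m\psi\|_{L^p}\le C\sqrt{pm}$ for each fixed $\psi$ with $|\psi|\le1$. By (1), it follows that
$$[W_mP-(W_m\mathbf 1)\mu_m]_p\le C\sqrt{pm}.\tag{8}$$

*(a)* Write $z_m=W_m+S_m-R_m$, where $S_m=\sum_{l<m}e_l$ and $R_m=\sum_{l<m}(1-q_{l,m})\circ e_l$. Since $1-q_{l,m}\le x_l+m/(\kappa n)$, the $\pi$-average of $1-q_{l,m}$ is at most $Cm/n$. By Cauchy–Schwarz,
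$$\|R_m\|_1\le C\sqrt{m/n}\sum_{l<m}\|e_l\|_2.\tag{9}$$
For $m\le\kappa n/4$, we have $m/(y_m\mathbf 1)=1+O(m/n)$. Since $S_m\mathbf 1=0$, (7)–(9) give
$$me_m=S_mP+r_m,\qquad [r_m]_p\le C\sqrt{pm}+C\sqrt{m/n}\sum_{l<m}[e_l]_p,$$
where $r_m\mathbf 1=0$. Thus $S_{m+1}=S_m+S_mP/m+r_m/m$, and (3) yields
$$\|S_m\|_2\le\sum_{l<m}(m/l)^\lambda\|r_l\|_2/l .$$

Suppose that $[e_l]_p\le L\sqrt p\,l^{\lambda-1}$ for all $l<m$. Then $[r_l]_p\le C\sqrt p\,(\sqrt l+L\sqrt{l/n}\,l^\lambda)$ for $l\le m$. The series $\sum_l l^{-\lambda-1/2}$ converges, so
$$m[e_m]_p\le C_1\sqrt p\,m^\lambda\big(1+L\sqrt{m/n}\big),$$
with $C_1$ independent of $L$. Taking $L=2C_1$ and $c_0\le L^{-2}$ closes the induction.

*(b)* For $m>c_0n$ we have $y_m\mathbf 1\ge cn$. Also,
$$\|q_{l,m}\circ e_l\|_1\le\min\{2,\ C(1-|I_l|/n)^{1/2}\|e_l\|_2\}.$$
By Lemma 2(b), the $L^p$ norm of this quantity is at most $Ca_l[e_l]_p+n^{-2}$, where $a_l=e^{-cl/n}+n^{-1/6}$. Combining (6)–(8) with part (a) gives
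$$[e_m]_p\le C\sqrt p\,n^{\lambda-1}+\frac Cn\sum_{c_0n<l<m}a_l[e_l]_p .$$
Since $\sum_{l\le n\ln^2n}a_l\le Cn$, the discrete Gronwall inequality proves (b).

*(c)* Put $\rho_m=\sqrt{m/n}\,m^\lambda$. By (a) and (9), $\mathbb E\|R_m\|_1\le C\rho_m$. Since $\pi\phi=0$, we have $\mathbb E[W_m\phi]=\phi(i)+O(m/n)$.

The increment $(w_{l,m}\circ\xi_l)\mathbf 1$ equals $q_{l-1,m}(X_l)$ minus its conditional mean. Its conditional variance is at most $\sum_v\mu_{l-1}(v)(1-q_{l-1,m}(v))^2\le Cm/n$. Hence $\mathbb E|W_m\mathbf 1|\le Cm/\sqrt n$, and so $\mathbb E|z_m\mathbf 1|\le C\rho_m$.

Let $\sigma_m=\phi(i)+\mathbb E[S_m\phi]$. Applying (7) to $\phi$ gives
$$m\,\mathbb E[e_m\phi]=\lambda\sigma_m+O(\rho_m).$$
Therefore $\sigma_{m+1}=(1+\lambda/m)\sigma_m+O(\rho_m/m)$. Dividing by $\Pi_{m+1}$ and summing gives $\sigma_m=\Pi_m(\phi(i)+O(\sqrt{m/n}))$. ∎

The next lemma says that one informed node has little influence on later targets. Define
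$$g(x)=\sum_v\pi(v)\min\Big\{1,\frac{\pi(v)}{(xP)(v)}\Big\},\qquad B_m=\{v:(x_mP)(v)<m\pi(v)/4\}.$$
The function $g$ is nonincreasing in $x$, and $g(x_m)\le4/m+\pi(B_m)$.

**Lemma 4:** (a) Let $x,x'$ be nonzero vectors of nonnegative integers with $\|x-x'\|_1\le2$. Then $1/(x\mathbf 1)\le Mg(x)$ and $H^2(\mu[x],\mu[x'])\le Cg(x)^2$.

Now suppose that $\lambda_2\le3/4$.

(b) We have $\mathbb E\pi(B_m)\le Cm^{-8}$ for $m\le c_0n$, and $\mathbb E\,g(x_m)^8\le C(m\wedge n)^{-8}$ for all $m$.

(c) Let $m\le n$. Given $X_1,\dots,X_m$, choose a nonempty set $I'$, possibly at random, that differs from $I_m$ in at most two nodes. Continuing from $I'$ instead of $I_m$ changes the joint law of $I'$ and $(X_l)_{l\ge1}$ by at most $C/\sqrt m$ in TV.

**Proof:** The first claim of (a) follows from $xP\le M(x\mathbf 1)\pi$. By (4), $|\mu[x]-\mu[x']|\le4M\pi/(x\mathbf 1)$. The inequality $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/a\}$ then gives $H^2\le16M^2g(x)/(x\mathbf 1)$, which proves (a).

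For (b), note from (5) that $v\in B_m$ forces $|I_m|<m/2$ or $|e_m(v)|>\pi(v)/4$. Apply Lemma 2(a), and Lemma 3(a) with $\lambda=3/4$ and $p=32$. The bound on $g$ follows, using monotonicity for $m>c_0n$.

For (c), as long as the two runs have the same targets, their informed sets differ in at most two nodes. The sets coincide once those nodes have been hit. By Lemma 1(a), Cauchy–Schwarz, parts (a) and (b), and Lemma 2(b),
$$\mathrm{TV}^2\le C\sum_{l\ge m}(l\wedge n)^{-2}e^{-c(l-m)/n}\le C/m.\tag{10}$$
∎

### A. Residual Leakage in Delayed Monitoring

**Theorem 1:** Let $G$ be $\kappa$-dense and let $\tau=\min(t,n^{1/6})$. There are absolute constants $A,C_0$ such that the following hold.

(a) If $\lambda_2\le\lambda$ for some $\lambda\in(0,1/2)$, then $\Delta_t\le C_\lambda\kappa^{-A}\tau^{\lambda-1/2}$, where $C_\lambda$ depends only on $\lambda$.

(b) If $\lambda_2\le1/2+s/4$ for some $s\in(0,1/2]$, then $\Delta_t\le C_0\kappa^{-A}(\sqrt s+\tau^{-s/4})$.

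(c) If $\lambda_2\ge1/2+\eta$, there is $c=c(\kappa,\eta)>0$ such that $\Delta_t\ge c$ for all $t\le cn$, once $n$ is large.

In particular, if $\kappa$ is fixed and $\limsup\lambda_2\le1/2$, then $\Delta_t\to0$ whenever $t,n\to\infty$. Part (a) remains effective for minimum degree $n^{1-b}$, when $b=b(\lambda)>0$ is small and $t\ge n^{1/6}$.

The proof uses an auxiliary *urn*, which is gossip with multiplicities. The urn draws $X_{k+1}$ from $\mu[\bar x_k]$, where $\bar x_k$ counts the occurrences of each node in $X_1,\dots,X_k$. For the urn, $B_k$ is defined with $\bar x_k$ in place of $x_k$. We first show that an urn can absorb a foreign point.

**Lemma 5:** Fix $X_1,\dots,X_N$ with $\pi(B_N)\le1/N$, and continue the urn. Let $Z$ have law $r$ and be independent of the urn, and let $2N\le L\le3N$. The multisets $\{X_{N+1},\dots,X_{L-1},Z\}$ and $\{X_{N+1},\dots,X_L\}$ are within TV distance $C\|r\|_2/\sqrt N$.

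**Proof:** We may assume that $\|r\|_2\le\sqrt N/2$. Since $r(B_N)\le\|r\|_2/\sqrt N$, conditioning $Z$ to avoid $B_N$ has an admissible cost, and it at most doubles $\|r\|_2$. So assume $r(B_N)=0$.

Let $J$ be uniform on $\{N+1,\dots,2N\}$. We compare three sequences of length $L$:

1. the urn of length $L-1$, with $Z$ inserted afterwards at position $J$;
2. the urn in which $Z$ replaces the $J$-th draw and influences later draws;
3. the ordinary urn.

Given $J$ and $Z$, Lemma 4(a) shows that sequences 1 and 2 have $h_k\le Cg(\bar x_N)^2\le C/N^2$ at each of at most $2N$ draws. Their distance is thus at most $C/\sqrt N$, which is admissible because $\|r\|_2\ge1$.

The likelihood ratio of sequence 2 to sequence 3 is
$$\frac1N\sum_{k=N+1}^{2N}\frac{r(X_k)}{\mu[\bar x_{k-1}](X_k)}.$$
On the support of $r$ we have $\mu[\bar x_{k-1}]\ge\pi/8$. Under the ordinary urn, each summand therefore has conditional mean one and conditional second moment at most $8\|r\|_2^2$. So the ratio has variance at most $8\|r\|_2^2/N$. Forgetting the order of the terms completes the proof. ∎

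**Proof of Theorem 1:** In case (a), put $s=0$. In case (b), put $\lambda=1/2+s/4$. In both cases let $\lambda'=(1-s)\lambda$. In case (b), $5/16\le\lambda'\le1/2-s/4$.

Let $N=\lfloor\tau/3\rfloor$. We may assume $N\ge2$ and $3N\le c_0n$, since otherwise the bounds are trivial for suitable constants. It suffices to show that
$$\Delta_{3N}\le C\big(\sqrt s+N^{\lambda'-1/2}\big).\tag{11}$$
Gossip and the urn can be coupled to agree until a node repeats. For $k\le3N$, a repeat occurs among the first $k$ terms with probability at most $k^2/(\kappa n)\le Ck^{-4}$. By Lemma 4(b), the urn satisfies
$$\mathbb E\pi(B_k)\le Ck^{-4}\qquad(k\le3N).\tag{12}$$

*Step 1: two couplings.* We define laws $\mathbf Q_1,\mathbf Q_2$ for $(X_k,Y_k)_{k\le3N}$, with $X_1=i$ and $Y_1=j$. Given the first $k$ pairs, let $\mu$ and $\mu'$ be the urn laws for the next terms of the two sequences. Let $\beta=\mu-\mu'$, with positive and negative parts $\beta_+$ and $\beta_-$. Put $s_k=s$ for $k<N$ and $s_k=1$ for $k\ge N$.

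Under both laws, the next pair equals $(u,v)$ with $u\ne v$ with probability
$$(1-s_k)\,\beta_+(u)\beta_-(v)/\|\beta_+\|_1,$$
read as zero if $\beta=0$. It equals $(v,v)$ with probability
$$\min(\mu,\mu')(v)+s_k\beta_+(v)\ \text{ under }\mathbf Q_1,\qquad \min(\mu,\mu')(v)+s_k\beta_-(v)\ \text{ under }\mathbf Q_2.$$
Under $\mathbf Q_1$, the conditional law of $X_{k+1}$ given the joint past is $\mu$, so $X$ is an urn. Under $\mathbf Q_2$, $Y$ is an urn in the same sense. Under both laws, $X_k=Y_k$ for $k>N$.

*Step 2: growth of the discrepancy.* Let $b_k=k\beta=\sum_{l\le k}(P(X_l,\cdot)-P(Y_l,\cdot))$. Under either law, $b_{k+1}-b_k$ has conditional mean $(1-s_k)b_kP/k$. It is nonzero with conditional probability at most $\|b_k\|_2/(2k)$, and its squared norm is at most $2M$.

Put $u_k=(\mathbb E\|b_k\|_2^2)^{1/2}$. By (3), for $k<N$,
$$u_{k+1}^2\le(1+\lambda'/k)^2u_k^2+Mu_k/k\le\big((1+\lambda'/k)u_k+M/(2k)\big)^2.$$
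So $u_k+M/(2\lambda')$ grows by a factor of at most $1+\lambda'/k$. Since $b_k=b_N$ for $k\ge N$,
$$u_k\le C(k\wedge N)^{\lambda'}.\tag{13}$$

*Step 3: the two couplings are close.* Their transition laws differ only on the diagonal. At $(v,v)$, the two masses are $\min(\mu,\mu')(v)$ and $\min(\mu,\mu')(v)+s_k|\beta(v)|$, in some order. The minimum is at least $\pi(v)/4$ unless $v$ lies in the set $B_k$ of one of the sequences. Hence
$$h_k\le s_k^2\|b_k\|_2^2/k^2+Ms_k\big(\pi(B_k^X)+\pi(B_k^Y)\big).$$
Apply Lemma 1(a). Bound the first term by (13). Bound the other two by (12), using $\mathbf Q_1$ for $X$ and $\mathbf Q_2$ for $Y$. This gives
$$\mathrm{TV}(\mathbf Q_1,\mathbf Q_2)^2\le C\Big(\frac{s^2}{1-2\lambda'}+s+N^{2\lambda'-1}\Big)\le C\big(s+N^{2\lambda'-1}\big).\tag{14}$$

*Step 4: each urn absorbs the mismatched points of the other.* Let $D_k$ count the indices $2\le l\le k$ with $X_l\ne Y_l$. For $1\le k\le N$, define the multiset
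$$\mathcal U_k=\{X_2,\dots,X_{3N-D_k}\}+\{Y_l:2\le l\le k,\ X_l\ne Y_l\}.$$
Then $\mathcal U_1=\{X_2,\dots,X_{3N}\}$. The key point is that $\mathcal U_N$ does not change when $X$ and $Y$ are interchanged.

Work under $\mathbf Q_1$, on the event $\pi(B_N^X)\le1/N$. By (12), this event fails with probability at most $CN^{-3}$. Fix $k<N$, and condition on $X_1,\dots,X_N$, on $Y_1,\dots,Y_k$, and on whether $X_{k+1}=Y_{k+1}$.

If $X_{k+1}=Y_{k+1}$, then $\mathcal U_{k+1}=\mathcal U_k$. Otherwise $Y_{k+1}$ has conditional law $r_k=\beta_-/\|\beta_-\|_1$ and is independent of $X_{N+1},X_{N+2},\dots$. This holds because the off-diagonal law is a product, and later draws of $X$ depend only on the past of $X$.

Lemma 5, with $L=3N-D_k$, now shows that passing from $\mathcal U_k$ to $\mathcal U_{k+1}$ costs at most
$$\frac C{\sqrt N}\,\mathbb E\big[1\{X_{k+1}\ne Y_{k+1}\}\,\|r_k\|_2\big]\le\frac{Cu_k}{k\sqrt N}$$
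in TV. Sum over $k<N$ and use (13). Under $\mathbf Q_1$, the law of $\mathcal U_N$ is thus within $CN^{\lambda'-1/2}$ of the law of the urn multiset $\{X_2,\dots,X_{3N}\}$ from source $i$. By symmetry, its law under $\mathbf Q_2$ is equally close to that of the urn multiset from source $j$.

*Step 5: back to gossip.* By Step 4, (14), and the coupling of gossip with the urn, the laws of $T_{3N}$ under the two sources are within the right side of (11). Apply Lemma 4(c) to the run from $i$, with $I'=T_{3N}\cup\{j\}$. This adds all later targets at a further cost $C/\sqrt N$. Hence (11) holds, which proves (a) and (b).

For (c), let $\lambda=\lambda_2$ and take $\phi$ as in Lemma 3(c). After a change of sign, there are nodes $i,j$ with $\phi(i)=1$ and $\phi(j)<0$. Let $m=\lfloor\theta n\rfloor$ for a small constant $\theta$. By Lemma 3(a,c), $e_m\phi$ has $L^2$ norm at most $Cn^{\lambda-1}$ under both sources, and its two means differ by at least $cn^{\lambda-1}$.

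The average of $\phi$ over $I_m$ equals $(\nu_m\phi+e_m\phi)/\lambda$. The average over $T_m$ differs from it by at most $2/|I_m|$, which is $O(1/n)$ in $L^2$ by Lemma 2(a). Lemma 1(c) gives $\Delta_m\ge c$, and monotonicity of $\Delta_t$ finishes the proof. ∎

For regular graphs, density is also necessary for forgetting after a bounded number of messages.

**Corollary 1:** A sequence of connected $d_n$-regular networks with $n\to\infty$ satisfies $\lim_{t\to\infty}\limsup_n\Delta_t=0$ if and only if $\liminf d_n/n>0$ and $\limsup\lambda_2\le1/2$.

**Proof:** By Theorem 1, only the necessity of density remains. Fix $t\ge2$ and a source $j$. At most $td_n$ nodes have a neighbor in $T_t$. So some node $i$ has such a neighbor with $p^{(j)}$-probability at most $td_n/n$. Under $p^{(i)}$ this probability is one. Thus $\Delta_t\ge1-td_n/n$. ∎

The next corollary addresses the snapshot question of [1].

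**Corollary 2:** Fix $\kappa$, draw the source from $\pi$, and let $t\to\infty$ with $t=o(n)$. Let $\Lambda_t$ be the expected TV distance between the posterior of the source given $I_t$ and the uniform law on $I_t$. If $\limsup\lambda_2\le1/2$, then $\Lambda_t\to0$. If $\lambda_2\in[1/2+\eta,1-\eta]$ for a fixed $\eta>0$, then $\liminf\Lambda_t>0$.

**Proof:** Let $Z$ have law $\pi$ and be independent of the run. In the first case, $(X_1,I_t)$ is within $\Delta_t=o(1)$ of $(Z,T_t\cup\{Z\})$.

Let $J$ be uniform on $\{2,\dots,t+1\}$. By (5) and Lemma 3(a), $\mathbb E\|\mu_{J-1}-\pi\|_1\to0$, so $X_J$ may be replaced by $Z$ at cost $o(1)$. By Lemma 4(c), the later targets may then be generated as if $Z$ were absent, at a further cost $o(1)$. Hence $(X_J,T_{t+1})$ is also within $o(1)$ of $(Z,T_t\cup\{Z\})$.

Given all targets, the law of $X_J$ is within $1-|T_{t+1}|/t$ of the uniform law on $T_{t+1}$. This bound has mean $o(1)$ by Lemma 2(a). So $(X_1,I_t)$ is within $o(1)$ of a pair whose point is conditionally uniform on its set, and $\Lambda_t\to0$.

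In the second case, take $\lambda=\lambda_2$ and $\phi$ as in Lemma 3(c). The variable $W=t^{1-\lambda}e_t\phi$ is a function of $I_t$ and is bounded in $L^2$. Cauchy–Schwarz applied to $P\phi=\lambda\phi$ gives $\sum_v\pi(v)\phi(v)^2\ge\lambda^2/M$. So Lemma 3(c) gives $\mathbb E[W\phi(X_1)]\ge c$. If $Z'$ is uniform on $I_t$, then $\mathbb E[W\phi(Z')]=\mathbb E[W\mu_t\phi]/\lambda\to0$ by (5) and Lemma 3(a). Now apply Lemma 1(c) to $(X_1,I_t)$ and $(Z',I_t)$. ∎

**Remark 1:** Below the threshold, ordinary gossip achieves a total variation form of the perfect obfuscation sought in [7], with no change to the protocol.

### B. Differential Privacy Below the Threshold

**Theorem 2:** Fix $\kappa>0$ and $\epsilon\ge0$. Consider $\kappa$-dense networks with $n\to\infty$ and $\limsup\lambda_2\le1/2$. For any sequences $\alpha\in(0,1]$, $f\in[0,1)$ and $t=o(n)$,
$$\delta(\epsilon)=1-(t/n)^\alpha+o(1).$$

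**Proof:** Throughout, we may pass to subsequences.

*Lower bound.* We may assume $\alpha n\to\infty$, since otherwise $1-(t/n)^\alpha\to0$. Fix a small $\theta>0$ and nodes $i\ne j$. Let $\mathcal S$ be the event that $i$ appears among the first $N=\lfloor\alpha\theta n\rfloor$ reports. By (2) and Chebyshev's inequality, report $N$ falls in a step in $(\theta n/2,2\theta n]$ with probability $1-o(1)$.

Under source $j$, node $i$ must be informed before it is reported. So $p^{(j)}(\mathcal S)\le2\theta/\kappa+o(1)$.

Under source $i$, each report in step $m$ names $i$ with conditional probability at least $1/m$. By (2), $\mathbb E(1-1/m)^{K_m}\le1-\alpha/m+\alpha^2/m^2$. Multiplying over $t\le m\le\theta n/2$ gives
$$1-p^{(i)}(\mathcal S)\le(t/n)^\alpha e^{\alpha b}+o(1),\qquad b=2+\ln(2/\theta).$$
Moreover, $(t/n)^\alpha(e^{\alpha b}-1)\le e^b\alpha(t/n)^\alpha\le e^b/\ln(n/t)\to0$. Letting $n\to\infty$ and then $\theta\to0$ proves the lower bound.

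*Upper bound.* We may assume $\alpha\to0$, since otherwise $(t/n)^\alpha\to0$. Choose $m_1\to\infty$ with $m_1\le n$ and $\alpha m_1\to0$. With probability $1-o(1)$, no report precedes step $m_1$. By Theorem 1(b), $\Delta_{m_1}\to0$.

At cost $o(1)$, we may therefore start the runs from $i$ and $j$ at step $m_1$ with the same set $T_{m_1}$, distributed as under $p^{(i)}$. Reports are counted from step $t'=\max(t,m_1)$.

Condition on the schedule. Record every delivered target and every reported sender, with one exception: if a report names the source while the source is not in $T_m$, record the symbol $\dagger$ and stop. Let $\zeta$ be the TV distance between the two records, averaged over the schedule. A record without $\dagger$ determines the observation. Hence every event $\mathcal S$ satisfies
$$p^{(i)}(\mathcal S)\le p^{(j)}(\mathcal S)+p^{(i)}(\dagger)+\zeta+o(1).\tag{15}$$

We bound $\zeta$ by Lemma 1(a). Stopping only decreases the expectations involved. As in (10), the unreported deliveries contribute at most $C/m_1$.

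At a reported call, the two conditional laws agree if $T_m$ contains both $i$ and $j$, or neither. If it contains exactly one of them, then $H^2\le2/|I_m|$. By (1) and Lemma 2(b), this last case has probability at most $C\min(m/n,e^{-cm/n})$. By Lemma 4(a,b), the reported calls contribute on average at most
$$C\alpha\sum_m\frac{\min(m/n,e^{-cm/n})^{1/4}}{m\wedge n}\le C\alpha .$$
Thus $\zeta\le C(1/m_1+\alpha)^{1/2}\to0$.

It remains to bound $p^{(i)}(\dagger)$. By Lemmas 2(b) and 4, the steps after $n$ contribute at most
$$\alpha\sum_{m>n}\mathbb E\big[1\{i\notin T_m\}/|I_m|\big]\le C\alpha.$$
For the earlier steps, attach to each call an independent uniform number in $[0,1]$. Let the sender be $i$ exactly when this number is at most $1/|I_m|$. By Jensen's inequality, the probability that no reported call in any step $m\in[t',n]$ has a number at most $1/m$ is at least
$$\prod_{m=t'}^n(1-1/m)^\alpha\ge(t/(2n))^\alpha\ge(t/n)^\alpha-\alpha .$$
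The expected number of reported calls in these steps with a number in $(1/m,1/|I_m|]$ is at most $\alpha\sum_{m\le n}\mathbb E(1/|I_m|-1/m)$. By Lemma 2(a), each summand is at most $C/n+e^{-m/8}$, so this expectation is $O(\alpha)$.

Hence $p^{(i)}(\dagger)\le1-(t/n)^\alpha+C\alpha$, and (15) completes the proof. ∎

**Remark 2:** The limit is the probability that the source is itself overheard before a constant fraction of the network is informed. Below the threshold, nothing else helps the attacker asymptotically. Without delay, $\delta(\epsilon)\to0$ exactly when $\alpha\ln n\to0$.

### C. Differential Privacy Above the Threshold

**Theorem 3:** Fix $\kappa,\eta>0$. Consider $\kappa$-dense networks with $n\to\infty$ and $\lambda=\lambda_2\in[1/2+\eta,1-\eta]$. There is $c=c(\kappa,\eta)>0$ such that, for any sequence $f\in[0,1)$:

(a) if $\alpha\ge n^{1-2\lambda}$ and $t\le cn$, then $\delta(\epsilon)\ge c$ for all $\epsilon\le c$ and all large $n$;

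(b) if $\alpha=o(n^{1-2\lambda}/\ln^6n)$, then $\delta(0)\to0$ for any sequence of delays $t$.

**Proof:** *(a)* Take $\phi,i,j$ as in the proof of Theorem 1(c). Let $\theta\le c_0/4$ be a small constant, let $t\le\theta n$, and put $N=\lfloor\alpha\theta n\rfloor$. Note that $N\to\infty$. If $O_k$ is the $k$-th reported sender, the attacker computes
$$Y=\lambda\sum_{k=N+1}^{2N}\phi(O_k).$$

We first control the unknown timing of the reports. Let
$$\Xi=\max_{t\le m\le4\theta n}\Big|\sum_{l=t}^m(K_l-\alpha)\Big|.$$
By (2) and Doob's inequality, $\mathbb E\Xi^2\le CN$. Condition on $\Xi\le N/4$. This event depends only on the schedule and has probability $1-o(1)$.

For $N<k\le2N$, report $k$ then falls in a step $m_k\in[\theta n/2,4\theta n]$. This step is within $(\Xi+2)/\alpha$ of the deterministic step $\bar m_k=t+\lfloor k/\alpha\rfloor$. By (4), $\|\nu_{m+1}-\nu_m\|_1\le2/(y_m\mathbf 1)$, so
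$$\Big|\sum_k(\nu_{m_k}-\nu_{\bar m_k})\phi\Big|\le C(\Xi+2).$$

Given the schedule and the past, $\lambda\phi(O_k)$ has mean $\mu_{m_k}\phi$. Therefore
$$Y=\sum_k\nu_{m_k}\phi+\sum_ke_{m_k}\phi+Y',$$
where $Y'$ is a sum of martingale differences with variance at most $N$. Put $b=\sum_k\nu_{\bar m_k}\phi$. Under either source, Lemma 3(a) gives
$$\mathbb E(Y-b)^2\le C(N+N^2n^{2\lambda-2})\le CN^2n^{2\lambda-2}.$$
The last inequality uses $\alpha\ge n^{1-2\lambda}$. For small $\theta$, Lemma 3(c) gives $\mathbb E^{(i)}Y-\mathbb E^{(j)}Y\ge cNn^{\lambda-1}$.

By Lemma 1(c), the conditioned laws are at TV distance at least a constant. Removing the conditioning costs $o(1)$. So $\delta(0)$ is bounded below, and hence so is $\delta(\epsilon)$ for small $\epsilon$.

*(b)* We construct a law that does not depend on the source and is close to the law of the observation. Let $n_1=\lfloor n\ln^2n\rfloor$.

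Give each reported call in a step $m\le n_1$ a list of $\ell_m=\lceil Ln\ln n/(m\wedge n)\rceil$ independent uniform nodes, where $L$ is a large constant. Let its sender be the first informed node on the list, or a uniform informed node if there is none. This does not change the law of the run.

Let $F$ be the union of the lists. Then $\mathbb E|F|\le C\alpha n\ln^3n$. Choose $\omega\to\infty$ so slowly that $\omega\alpha n^{2\lambda-1}\ln^6n\to0$. With probability $1-o(1)$, all of the following hold.

- We have $|F|\le\omega\alpha n\ln^3n$, and the source is not in $F$.
- Every list contains a node that is informed when the list is used. Indeed, with probability $1-o(1)$ there is no report before step $\ln^2n$, and by Lemma 2(a), $|I_m|\ge c(m\wedge n)$ from then on. Each list then fails with probability at most $n^{-cL}$.
- We have $\|e_m\|_\infty\le C\sqrt{\ln n}\,(m\wedge n)^{\lambda-1}$ for all $m\le n_1$. This follows from Lemma 3(b) with $p=10\ln n$, Markov's inequality and a union bound.
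- We have $I_{n_1}=V$, by Lemma 2(b).

Now reveal the schedule up to step $n_1$ and the lists, and define a modified run as follows.

- The sender of a reported call is the first node of its list that lies in $T_m$, or a fixed node if there is none. If the call is delivered, its target is a uniform neighbor of that sender.
- An unreported delivery in step $m$ goes to $v\in F$ with probability $\nu_m(v)$. Otherwise its target has law $\mu_m$ conditioned on $V\setminus F$, or is a fixed node outside $F$ if this law is undefined.

In the modified run, the reported senders and the deliveries into $F$ evolve without reference to the source or to the other targets. So their joint law does not depend on the source.

On the four events above, the true and modified runs have the same conditional laws at reported calls. At an unreported delivery, (5) gives
$$H^2\le\sum_{v\in F}\frac{e_m(v)^2}{\nu_m(v)}+\frac{e_m(F)^2}{1-\nu_m(F)}\le C\,\frac{|F|}n\,\|e_m\|_\infty^2 .$$
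Since $\sum_{m\le n_1}(m\wedge n)^{2\lambda-2}\le Cn^{2\lambda-1}\ln^2n$, these terms add up to at most $C\omega\alpha n^{2\lambda-1}\ln^6n=o(1)$. By Lemma 1(b), the two runs are within $o(1)$ in TV up to step $n_1$.

Once $I_{n_1}=V$, all later reported senders are independent and uniform on $V$. Thus, for every source, the observation is within $o(1)$ of one common law. ∎

**Remark 3:** At $\alpha=n^{1-2\lambda_2}$, the attack reads only $O(n^{2(1-\lambda_2)})$ reports. For example, take a dense regular network with two equal communities, in which every node has a fraction $q>0$ of its neighbors in the other community. Then $1-2q$ is an eigenvalue; suppose that it is $\lambda_2$. If $q\ge1/4$, the network is asymptotically as private as the complete graph. If $q=0.05$, then $O(n^{0.2})$ reports already distinguish two sources with constant advantage.

**Remark 4:** The failure probability $f$ appears in neither Theorem 2 nor Theorem 3, although it slows spreading by the factor $1/(1-f)$. The lower bounds of [1] decrease with $f$, which suggested that noise buys privacy. By (2), however, the attacker receives on average $\alpha$ reports per delivery for every $f$. In the asynchronous model on dense networks, this kind of noise changes neither the limiting tolerance below the threshold nor the critical exponent above it.

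## V. CONCLUSIONS AND FUTURE WORKS

For standard asynchronous gossip on dense networks, source privacy is decided by the second eigenvalue of the random walk. When $\lambda_2\le1/2$, the recipients forget the source, and for delays $t=o(n)$ the tolerance is $1-(t/n)^\alpha+o(1)$. When $\lambda_2$ is fixed in $(1/2,1)$, a trace of the source survives for $\Omega(n)$ messages, and a polynomially small detection probability reveals it.

Several questions remain open. We have not determined the critical detection probability on sparse networks, or the exact tolerance inside the polylogarithmic window of Theorem 3. For synchronous gossip, the analogous second-moment calculation suggests the threshold $\lambda_2=1/(1+\sqrt{2-f})$, so that noise would help in that model. We have not proved this.
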